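## NONPARAMETRIC BAYESIAN POLYNOMIAL DENSITY ESTIMATION: DIRECT AND CONVERSE THEOREMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The densities on the unit interval that can be approximated with Hellinger error $O(m^{-\alpha})$ by polynomials of degree $m$ with nonnegative Bernstein coefficients are characterized by an explicit condition of relative smoothness. The same condition is shown to be necessary and sufficient for the Bernstein–Dirichlet posterior, and for its mean, to converge at the corresponding rate. No logarithmic factor is lost. The prior $\pi$ on the degree is required to satisfy $\log(1/\pi(m))\asymp m^a\log^b m$ with $a>1/2$, $b\ge0$, as the geometric and Poisson priors do. For $0<\alpha<1$ the density is arbitrary; for $\alpha\ge1$ the converse parts use an assumption at the two endpoints.

**1. Introduction.** Let $I=[0,1]$ and $(u,v)=\int_I uv$. We write $\Pi_m$ for the polynomials of degree at most $m$ and $l_0,l_1,\dots$ for the orthonormal Legendre polynomials on $I$. Put

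$$N_{i,m}(x)=\binom mi x^i(1-x)^{m-i},\qquad M_{i,m}=(m+1)N_{i,m},\qquad R_mu=\sum_{i=0}^m(u,M_{i,m})N_{i,m}.$$

The *Bernstein cone* $\mathcal C_m$ consists of the combinations of $N_{0,m},\dots,N_{m,m}$ with nonnegative coefficients. The densities in $\mathcal C_m$, i.e. the convex combinations of the $M_{i,m}$, form the set $\mathcal B_m$. We recall four facts.

1° $\mathcal B_m$ is compact and convex, $1\in\mathcal B_m\subset\mathcal B_{m+1}$, and $g\le m+1$ for $g\in\mathcal B_m$.

2° If $g\in\mathcal C_m$, then $g(x)/(1-x)^m$ is nondecreasing.

3° $R_m$ preserves integrals and maps nonnegative functions into $\mathcal C_m$.

4° $R_ml_j=\lambda_{j,m}l_j$, where $\lambda_{j,m}=\dfrac{m!\,(m+1)!}{(m-j)!\,(m+j+1)!}$ for $j\le m$ and $\lambda_{j,m}=0$ for $j>m$ (see [5], [3]).

Ciesielski [3] estimated a density $f\in L^2(I)$ by applying $R_m$, with $m=[n^{1/(2\alpha+1)}]$, to the empirical measure of $n$ observations. For $0<\alpha<1$ he proved that the mean square error is $O(n^{-2\alpha/(2\alpha+1)})$ exactly when the second Ditzian–Totik modulus of $f$ is $O(\delta^{2\alpha})$. In the later terminology of [10], he found a maxiset.

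His estimator is one linear rule with values in $\mathcal B_m$. We ask the same two-sided question about the sets $\mathcal B_m$ themselves, and about Petrone's Bayes procedure [13], in which the data choose both the degree and the coefficients. For densities $f,g$ let

$$h^2(f,g)=\int_I(\sqrt f-\sqrt g)^2,\qquad H_m=\min_{g\in\mathcal B_m}h^2(f,g),\qquad K_m=\min_{g\in\mathcal B_m}\int_If\log\frac fg .$$

Thus $H_m\le K_m$, and both sequences are nonincreasing.

The answer involves only two linear operators. Fix a $C^\infty$ function $\chi$, $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define the delayed Legendre means and their relative errors by

$$V_kf=\sum_j\chi(j/k)(f,l_j)l_j,\qquad \varepsilon_k=\min\{1,\ |f-V_kf|/f\},$$

with $\varepsilon_k=1$ where $f=0$. For $m\ge1$ put

$$\eta_m=\sup_{k=1,2,4,8,\dots}\big(\varepsilon_k-e^{1-k^2/m}\big)_+,\qquad \Omega_m=\int_I\eta_m^2f+\int_I(R_mf-2f)_+ .\tag{1.1}$$

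The first term of $\Omega_m$ ignores an oscillation of frequency $k$ wherever its amplitude, relative to $f$, is below $e^{1-k^2/m}$. The second term detects zeros and steep descents of $f$. For $\alpha\ge1$ we shall use the following assumption.

(E) *At each endpoint of $I$, either $f$ is bounded away from zero in a neighbourhood, or the mass of $f$ within distance $\delta$ is $O(\delta^{2\alpha})$.*

We prove that $\Omega_m$, $H_m$ and $K_m$ are either all $O(m^{-2\alpha})$ or none of them is. This holds for every density if $0<\alpha<1$, and under (E) if $\alpha\ge1$. In the same cases, and with a geometric prior on the degree, the Bayes estimator has squared Hellinger risk $O(n^{-2\alpha/(2\alpha+1)})$ if and only if $\Omega_m=O(m^{-2\alpha})$. The Main Theorem in Section 4 covers all priors satisfying (4.1). The density may be unbounded or discontinuous, and it may have any zeros inside $I$.

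Lorentz [12] proved a direct theorem for $\mathcal C_m$ and positive smooth functions. Holtz, Nazarov and Peres [9] obtained direct and converse theorems for Hölder functions with values in $(0,1)$, when the approximants are monotone in the order given by the cone. For Petrone's prior, upper bounds with logarithmic factors, for smoothness at most two, are given in [7], [16] and [11]. Sufficient conditions of higher order for beta and normal mixtures are found in [14] and [15]. We know of no earlier condition on an individual density that is both necessary and sufficient for a given rate in these models.

The idea of correcting the mixing density and then truncating it from below comes from [14] and [15]. Section 4 uses moment matching as in [8], and sums of roots of prior masses as in [16].

**2. Operators on the Bernstein cone.** Give the sphere $S^2$ its normalized area and the metric $d(\xi,\xi')=|\xi-\xi'|/2$. If $o$ is a pole, then $x=d(\xi,o)^2$ is uniformly distributed on $I$. In this way functions on $I$ are regarded as functions on $S^2$. The convolution with a kernel $\kappa$ is

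$$\kappa*u(\xi)=\int_{S^2}\kappa\big(d(\xi,\xi')^2\big)u(\xi')\,d\xi'=\int_I\kappa(y)\,\tau_xu(y)\,dy,\tag{2.1}$$

where

$$\tau_xu(y)=\frac1{2\pi}\int_0^{2\pi}u\Big(\big|\sqrt{x(1-y)}+\sqrt{y(1-x)}\,e^{it}\big|^2\Big)dt$$

is the mean of $u$ over the circle $d(\xi,\cdot)^2=y$. By 4° and the Funk–Hecke formula, $R_m$ is the convolution with $(m+1)(1-y)^m$ (cf. [2]).

The operator $V_k$ is a convolution too. Its kernel satisfies

$$|v_k^{(i)}(y)|\le C_{i,\ell}\,k^{2+2i}(1+k^2y)^{-\ell}$$

for all $i$ and $\ell$ ([4], Section 2.6). In particular, the $V_k$ are uniformly bounded on $L^1(I)$ and $C(I)$, and $V_ku\to u$ in $L^1(I)$.

Fix an integer $r\ge2$. In this section the constants $C,c>0$ depend only on $r$ and $\chi$. Let $T_k$ be the convolution with $k^2(1+k^2y)^{-2r}$. Let $Lu=-(x(1-x)u')'$, so that $Ll_j=j(j+1)l_j$. The kernel estimate gives

$$|V_ku|+k^{-2}|LV_ku|\le CT_k|u|.\tag{2.2}$$

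For $m\ge1$ let $W_m$ be the convolution with the probability density $c_m(1+my)^{-r}$; here $c_m\asymp m$. Expanding this kernel in powers of $1-y$, we find

$$W_m=\sum_{j\ge0}p_jR_j,\qquad \sum_jp_j=1,\qquad 0\le p_j\le Cm^{1-r}(j+1)^{r-2}.\tag{2.3}$$

Let $f$ be a density and $w=W_mf$. Since $\sqrt{1+t^2}\le\sqrt{1+t'^2}\,(1+|t-t'|)$, we have

$$0<w(\xi)\le w(\xi')\big(1+\sqrt m\,d(\xi,\xi')\big)^{2r}.\tag{2.4}$$

This inequality and a comparison of kernels show that, for $k^2\ge m$ and $M\ge m$,

$$T_kw\le Cw,\qquad cw\le R_Mw\le Cw,\qquad T_kf\le CW_{k^2}f\le C\frac{k^2}mw.\tag{2.5}$$

LEMMA 2.6. *For every $x\in I$ we have $\tau_x\mathcal C_m\subset\mathcal C_m$. If $0<x<1$ and $\rho=\sqrt{(1-x)/x}$, then*

$$\tau_xN_{i,m}(y)=N_{i,m}(x)\sum_{j=0}^mb_j^2\,y^j(1-y)^{m-j},\quad\text{where}\quad\sum_jb_jz^j=(1+\rho z)^i(1-z/\rho)^{m-i}.$$

Proof. Let $x'$ be the argument of $u$ in the definition of $\tau_xu(y)$, and let $z=\sqrt{y/(1-y)}\,e^{it}$. Then

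$$x'=x(1-y)|1+\rho z|^2,\qquad 1-x'=(1-x)(1-y)|1-z/\rho|^2.$$

Parseval's identity gives the formula. The inclusion follows, at $x=0$ and $x=1$ by continuity.

LEMMA 2.7. *Let $g\in\mathcal C_m$, $m\ge1$, and $A=M/m\ge2$. Then*

(a) $R_Mg\le g+4A^{-1}R_mg$ *on* $I$;

(b) $R_Mg(x)\le\frac54g(x)+CA^{-r}R_mg(x)$ *whenever $A\ge C_1$ and $Mx(1-x)\ge C_1$, where $C_1$ depends only on $r$.*

Proof. Both inequalities are linear in $g$, so we may take $g=N_{i,m}$ and $0<x<1$. By Lemma 2.6,

$$R_Mg(x)=g(x)\sum_jb_j^2\gamma_M(j),\qquad\gamma_M(j)=\frac{(M+1)\,j!\,(M+m-j)!}{(M+m+1)!},$$

and the same formula holds with $M=m$. For $0\le j\le m$,

$$\gamma_M(j)\le j!\,M^{-j}\le2(2/A)^j\gamma_m(j).\tag{2.8}$$

This proves (a).

For (b) put $y_j=b_jM^{-j/2}$, $\varphi=\sqrt{x(1-x)}$ and $\zeta=(i-mx)/(\varphi\sqrt M)$. Near $z=0$,

$$\sum_jy_jz^j=\exp\Big(\zeta z+\sum_{\nu\ge2}t_\nu z^\nu\Big),\qquad|t_\nu|\le M^{-\nu/2}\big(i\rho^\nu+(m-i)\rho^{-\nu}\big).$$

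Substitute $i=mx+\varphi\zeta\sqrt M$ and use $\rho^{\pm1}\le1/\varphi$ and $x\rho^2=1-x$. For $C_1\ge1$ we get

$$|t_\nu|\le A^{-1}(M\varphi^2)^{1-\nu/2}+2|\zeta|(M\varphi^2)^{(1-\nu)/2}\le2C_1^{-1/2}(1+|\zeta|).$$

Hence $|y_j-\zeta^j/j!|\le CC_1^{-1/2}(1+|\zeta|)^j$ for $j\le r$.

Take $C_1$ large. If $|\zeta|\le1/4$, then $\sum_{0<j<r}j!\,y_j^2\le1/4$. If $|\zeta|>1/4$, then $|y_r|\ge|\zeta|^r/(2\,r!)$, and the same sum is at most $Cy_r^2$. In both cases (2.8) gives

$$\sum_jb_j^2\gamma_M(j)\le\frac54+C\sum_{j\ge r}j!\,y_j^2\le\frac54+CA^{-r}\sum_jb_j^2\gamma_m(j),$$

which is (b).

LEMMA 2.9. *For $m,k\ge1$ and $0\le j\le m$,*

$$\|N_{j,m}-V_kN_{j,m}\|_\infty\le Ce^{-k^2/(2m)}.\tag{2.10}$$

*If $g\in\mathcal C_m$ and $k^2\ge m$, then*

$$g\le CW_mg,\qquad|g-V_kg|\le Ce^{-k^2/(4m)}W_mg.\tag{2.11}$$

Proof. We use Achieser's theorem [1]: a real $2\pi$-periodic function, analytic and bounded by $1$ for $|\operatorname{Im}t|<\tau$, is within $(8/\pi)e^{-k\tau}$ of a trigonometric polynomial of degree at most $k$. In this strip

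$$|N_{j,m}(\sin^2(t/2))|\le\big(|\sin^2(t/2)|+|\cos^2(t/2)|\big)^m\le\cosh^m\tau\le e^{m\tau^2/2}.$$

Take $\tau=k/m$. Since $V_k$ reproduces $\Pi_k$ and is uniformly bounded, (2.10) follows.

By (2.1), $\kappa*g(x)=\kappa*(\tau_xg)(0)$, and also $g(x)=\tau_xg(0)$. In view of Lemma 2.6 it is therefore enough to verify (2.11) for $g=N_{j,m}$ at the point $0$. The density $M_{j,m}$ has mean $(j+1)/(m+2)$, so Jensen's inequality gives

$$W_mN_{j,m}(0)\ge c(1+j)^{-r}.$$

This proves the first inequality. Together with (2.10) it proves the second one for $j<2r$. For $j\ge2r$ we have $N_{j,m}(0)=0$, and by (2.2)

$$|V_kN_{j,m}(0)|\le Ck^{2-4r}\int_Iy^{-2r}N_{j,m}(y)\,dy\le C(m/k^2)^{2r-1}j^{-2r}\le Cj^{-2r}.$$

It remains to take the geometric mean of this bound and (2.10).

LEMMA 2.12. *Let $w=W_mf$, $k^2\ge m$ and $M\ge Ck$. If $p\in\Pi_k$ and $|p|\le w$, then the polynomial $R_M^{-1}p\in\Pi_k$ satisfies*

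$$|R_M^{-1}p-p|\le(e^{Ck^2/M}-1)\,w.$$

Proof. Norm $\Pi_k$ by $\sup|p|/w$. Since $Lp=LV_kp$, it follows from (2.2) and (2.5) that $\|L\|\le Ck^2$ on this space. By 4°, $\lambda_{j,\nu-1}/\lambda_{j,\nu}=1-j(j+1)/(\nu(\nu+1))$, and $\lambda_{j,\nu}\to1$ as $\nu\to\infty$. Therefore, on $\Pi_k$,

$$R_M^{-1}=\prod_{\nu>M}\Big(\mathrm{Id}-\frac L{\nu(\nu+1)}\Big)^{-1}.$$

By the Neumann series, the $\nu$-th factor differs from the identity by at most $Ck^2/(\nu(\nu+1))$ in norm. These numbers have sum at most $Ck^2/M$, and the lemma follows.

**3. Approximation properties of the Bernstein cone.** Fix $0<s_0\le s$ and an integer $r\ge s+2$. Below, $\sigma\in[s_0,s]$ and $\Lambda\ge1$. The constants may depend on $s_0,s,r,\chi$ and, when $s\ge2$, on $f$. *They do not depend on $m$, $\sigma$ or $\Lambda$.* This uniformity is needed in Section 4.

The letter $k$ now runs over powers of $2$, and $P$ is the distribution with density $f$. Put $\beta_m=\int(R_mf-2f)_+\le1$. If $\beta_m\le\Lambda m^{-\sigma}$ for all $m\ge1$, then (2.3) and convexity give

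$$\int(W_mf-2f)_+\le\sum_jp_j\beta_j\le C\Lambda m^{-\sigma}.\tag{3.1}$$

PROPOSITION 3.2. *Let $f$ be any density. If $\Omega_m\le\Lambda m^{-\sigma}$ for all $m\ge1$, then $K_m\le C\Lambda m^{-\sigma}$ for all $m\ge C$.*

Proof. Let $m\ge C$, $\Delta=\Lambda m^{-\sigma}$ and $w=W_mf$.

*Step 1: relative errors.* If $k\ge2$ and $\varepsilon_k>1/2$, then $\eta_{k^2/4}>1/4$. Hence

$$P(\varepsilon_k>1/2)\le C\Lambda k^{-2\sigma}.\tag{3.3}$$

Let $S_k=\{\varepsilon_k>e^{1-k^2/m}\}$. We claim that

$$\sum_k\int_{S_k}\varepsilon_k^2f\le C\Delta.\tag{3.4}$$

For $x\in S_k$ there is exactly one $\nu\in\{m,4m,16m,\dots\}$ such that

$$e^{1-k^2/\nu}<\varepsilon_k(x)\le e^{1-k^2/(4\nu)}.$$

Fix $x$ and $\nu$, and let $k_1$ be the least $k$ satisfying these inequalities, if there is one. Since $\varepsilon_{k_1}\le1$, we have $k_1^2>\nu$, and so $\varepsilon_{k_1}(x)\le2\eta_{[\nu/2]}(x)$. Every other such $k$ is at least $2k_1$ and satisfies

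$$\varepsilon_k(x)\le\varepsilon_{k_1}(x)\,e^{(k_1^2-k^2/4)/\nu}.$$

Thus the sum of $\varepsilon_k(x)^2$ over the indices belonging to $\nu$ is at most $C\eta_{[\nu/2]}(x)^2$. Integrating against $f$ and summing over $\nu$, we obtain (3.4).

*Step 2: absolute errors.* Take $k$ with $4m\le k^2<16m$. Where $\varepsilon_k\le1/2$, (2.2) and (2.5) give $f\le2|V_kf|\le C_0w$. Hence, by (3.3), the set $G=\{f\le C_0w\}$ has $P(G^c)\le C\Delta$.

For all $k$ with $k^2\ge4m$ we now have

$$|f-V_kf|\le Ce^{-k^2/m}w+y_k+z_k,\tag{3.5}$$

where

$$y_k=f\varepsilon_k1_{G\cap S_k},\qquad z_k=f\varepsilon_k1_{G^c}+|V_kf|\,1_{\{\varepsilon_k=1\}}.$$

These functions satisfy

$$\sum_k\int y_k^2/w\le C\Delta,\qquad\int z_k\le C\Delta(\sqrt m/k)^{s_0/2}.\tag{3.6}$$

The first bound follows from (3.4). For the second put $\nu=[k\sqrt m]$. Then $\varepsilon_k\le\eta_\nu+e^{1-k/\sqrt m}$, and the Schwarz inequality gives

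$$\int_{G^c}f\varepsilon_k\le C(\Delta\,\Lambda\nu^{-\sigma})^{1/2}+C\Delta e^{-k/\sqrt m}\le C\Delta(\sqrt m/k)^{s_0/2}.$$

Moreover, $|V_kf|\le C(W_{k^2}f-2f)_++Cf$. By (3.1) and (3.3), the integral of $|V_kf|$ over $\{\varepsilon_k=1\}$ is at most $C\Lambda k^{-2\sigma}$. This proves (3.6).

*Step 3: the approximant.* Put $d_k=V_{2k}f-V_kf$. By (2.5), $|d_k|\le C(k^2/m)w$. Using (3.5), split $d_k=d_k^0+d_k^1+d_k^2$ into three functions of the same sign as $d_k$, with

$$|d_k^0|\le Ce^{-k^2/m}w,\qquad|d_k^1|\le y_k+y_{2k},\qquad|d_k^2|\le z_k+z_{2k}.$$

The operator $U_k=V_{4k}-V_{k/2}$ has range in $\Pi_{8k}$, fixes $d_k$, and satisfies $|U_ku|\le CT_k|u|$.

Let $A\ge4$ and $A'$ be integers, and let $k_0$ be the least $k$ with $k^2\ge Am$. Put $M=A'm$ and

$$p=V_{k_0}f+\sum_{k_0\le k\le m}U_kd_k^0,\qquad q=R_M^{-1}p.$$

For $m\ge4A$ and large $A'$, Lemma 2.12 applies to each term. With $C$ independent of $A$ and $A'$, it gives

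$$|q-V_{k_0}f|\le CA(e^{CA/A'}-1)w+C\sum_{k\ge k_0}e^{(C/A'-1)k^2/m}w.$$

Fix first $A$ and then $A'$ so large that the right-hand side is at most $w/12$. Then $|q|\le Cw$.

On the set $G_1=\{\varepsilon_{k_0}\le1/2,\ w\le3f\}$ we have $V_{k_0}f\ge w/6$, and hence $q\ge w/12$. By (3.1) and (3.3),

$$\int_{G_1^c}w\le3\int(w-2f)_++3P(\varepsilon_{k_0}>1/2)\le C\Delta.$$

Define $g=R_M\max(q,w/12)$. Then $g\in\mathcal C_M$, and by (2.5)

$$g\ge cw,\qquad0\le g-p\le Cw,\qquad\int(g-p)\le C\Delta.\tag{3.7}$$

*Step 4: the remainder.* In $L^1$ we have $f-p=e_0+e_1+e_2$, where

$$e_0=\sum_{k>m}U_kd_k^0,\qquad e_1=\sum_{k\ge k_0}U_kd_k^1,\qquad e_2=\sum_{k\ge k_0}U_kd_k^2.$$

Put $\Phi(t)=t\log(1+t)\le t^2$. We show that $\int w\,\Phi(|e_i|/w)\le C\Delta$ for $i=0,1,2$. For $e_0$ this follows from $|e_0|\le Ce^{-m}w$.

For $e_1$ put $u_k=w^{-1/2}d_k^1$. By (2.4),

$$\big|\sqrt{w(\xi')/w(\xi)}-1\big|\le C\frac{\sqrt m}k\big(1+k\,d(\xi,\xi')\big)^r.$$

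Consequently,

$$\|w^{-1/2}U_kd_k^1-U_ku_k\|_2\le C(\sqrt m/k)\|u_k\|_2.$$

The Legendre multipliers of the $U_k$ are bounded by $1$, and their supports have bounded overlap. Parseval's identity, the Schwarz inequality and (3.6) therefore give

$$\int e_1^2/w\le C\sum_k\|u_k\|_2^2\le C\Delta.$$

For $e_2$ put $t_j=|U_kd_k^2|/w$, where $k=2^{j-1}k_0$, $j\ge1$. Then $t_j\le C4^j$. If $t=\sum t_j$ is large, the terms with $j\le c\log t$ contribute at most $t/2$. It follows that $\Phi(t)\le C\sum_jj\,t_j$ in all cases. By (3.6),

$$\int w\,\Phi(|e_2|/w)\le C\Delta\sum_jj\,2^{-js_0/2}\le C\Delta.$$

The function $\Phi$ is increasing and $\Phi(2t)\le4\Phi(t)$. These three bounds and (3.7) thus give

$$\int\Big(f\log\frac fg-f+g\Big)\le2\int|f-g|\log\Big(1+\frac{|f-g|}g\Big)\le C\int w\,\Phi\Big(\frac{|f-g|}w\Big)\le C\Delta.$$

Normalizing $g$ does not increase the left-hand side. Hence $K_{A'm}\le C\Delta$, and the monotonicity of $K_m$ finishes the proof.

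For the converse we treat the two terms of $\Omega_m$ separately. From now on (E) is understood with $2\alpha=s$.

LEMMA 3.8. *Let $H_m\le\Lambda m^{-\sigma}$ for all $m\ge1$. If $s\ge2$, assume also (E) and $H_m=O(m^{-3/2})$. Then $\beta_m\le C\Lambda m^{-\sigma}$ for all $m\ge1$.*

Proof. Let $g\in\mathcal B_m$ attain $H_m$, and put $e=(\sqrt f-\sqrt g)^2$. We have $f\le1.1g+11e$ and $g\le1.1f+11e$. Therefore, for every $M$,

$$\beta_M\le1.1\int(R_Mg-\tfrac32g)_++CH_m,\qquad B:=\int(R_mg-3g)_+\le1.1\beta_m+CH_m.\tag{3.9}$$

Let $A=M/m$ be large and $Z=[0,2C_1/M]$. Outside $Z$ and its mirror image at $1$, Lemma 2.7(b) gives

$$(R_Mg-\tfrac32g)_+\le CA^{-r}(R_mg-3g)_+.\tag{3.10}$$

By symmetry it remains to consider $Z$. Put $g_0(x)=g(0)(1-x)^m\le g(x)$ and $U=(R_mg-24g_0)_+$. For $A\ge192$, Lemma 2.7(a) gives

$$(R_Mg-\tfrac32g)_+\le4U/A.$$

By 2°, both $U/(1-x)^m$ and $(g-g_0)/(x(1-x)^{m-1})$ are nondecreasing. If $0<x\le1/(4m)\le y\le1/(2m)$, it follows that $g(y)\ge(g-g_0)(x)/(8mx)$. For such $x,y$ also $N_{0,m}(x)M_{0,m}(y)\ge m/4$. Integration in $y$ yields

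$$(g-g_0)(x)\le128\,mx\,R_mg(x).$$

On $J=[0,1/(768m)]$ we thus have $g-g_0\le R_mg/6$. At the points of $J$ where $U>0$ this gives $g\le R_mg/4$, and hence

$$R_mg-3g\ge\max(U/4,\ g).\tag{3.11}$$

For large $A$ the interval $Z$ lies in the left half of $J$. The monotonicity of $U/(1-x)^m$ and (3.11) show that $\int_ZU\le CA^{-1}\int_JU\le CA^{-1}B$. So $Z$ contributes at most $CA^{-2}B$ to the first integral in (3.9). Altogether, with $C$ independent of $A$,

$$\beta_M\le CA^{-2}\beta_m+CH_m.\tag{3.12}$$

Suppose that $s<2$. Fix a large $A_0$, and for $M\ge A_0$ take $m=[M/A_0]$. Then $A_0\le A\le2A_0$, and (3.12) gives

$$M^\sigma\beta_M\le\tfrac12m^\sigma\beta_m+C\Lambda.$$

The assertion follows by induction.

Suppose that $s\ge2$. The case just proved and (3.9) show that $B=O(m^{-3/2})$. We estimate the contribution of $Z$ again, according to the two alternatives in (E).

Let $f$ be bounded away from zero near $0$. If $U$ does not vanish on $Z$, it is positive on the right half $J'$ of $J$. Then (3.11) gives $\int_{J'}g\le B$, whence $\int_{J'}f=O(m^{-3/2})$. This is impossible for $m\ge m_0(f)$. For these $m$ the contribution of $Z$ is zero.

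Let instead $\int_0^\delta f=O(\delta^s)$. On the sphere, $Z$ is a cap of radius $C/\sqrt M$, so $R_M1_Z(y)\le C(1+My)^{-r}$. Hence

$$\int_ZR_Mg\le1.1\,(f,R_M1_Z)+11H_m\le CM^{-s}+11H_m.$$

In either case (3.9) and (3.10) give $\beta_M\le CA^{-r}\beta_m+C\Lambda m^{-\sigma}$ for $m\ge m_0(f)$. As $r>s$, the same induction applies.

PROPOSITION 3.13. *Under the assumptions of Lemma 3.8, $\Omega_m\le C\Lambda m^{-\sigma}$ for all $m\ge1$.*

Proof. Keep $g$ and $e$ as above, and let $w=W_mf$ and $\Delta=\Lambda m^{-\sigma}$. By (2.11),

$$f\le2g+2e\le CW_mg+2e\le C_0w+C(W_me+e).$$

Thus the function $u=(f-C_0w)_++2e$ satisfies $\int u\le C\Delta$, and

$$|f-g|\le2\sqrt{fe}+e\le C\sqrt{we}+u.\tag{3.14}$$

Let $G$ be the set where $w/3\le f\le2C_0w$ and $W_me\le w$. By Lemma 3.8 and (3.1),

$$P(G^c)\le\int(w-2f)_++2\int u+2C_0\int e\le C\Delta.$$

On $G$ we have $W_mg\le4w\le12f$. Fix a large integer $A$. For $k^2>Am$, (2.11) gives

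$$|g-V_kg|\le Ce^{-k^2/(4m)}f\le e^{1-k^2/(Am)}f\quad\text{on }G.$$

Smaller $k$ contribute nothing to $\eta_{Am}$. Since $f-V_kf=(f-g)-V_k(f-g)+(g-V_kg)$, we conclude that

$$\eta_{Am}^2f\le C\min(w,F^2/w)\quad\text{on }G,\qquad F=|f-g|+\sup_{k^2\ge m}T_k|f-g|.$$

Let $v^*$ denote the Hardy–Littlewood maximal function of $v$ on $S^2$. By (3.14) and (2.4), almost everywhere

$$F\le C\sqrt w\,(\sqrt e)^*+u+u^\sharp,\qquad u^\sharp=\sup_{k^2\ge m}T_ku.$$

The first term contributes at most $C\int e\le C\Delta$ to $\int\min(w,F^2/w)$, by the maximal theorem in $L^2$. The second contributes at most $C\int u$, because $\min(w,u^2/w)\le u$. For the third we prove that

$$\int_{\{u^\sharp>\lambda w\}}w\le\frac C\lambda\int u,\qquad\lambda>0.\tag{3.15}$$

Let $D_j$ be the cap with centre $\xi$ and radius $2^j/k$. Then $T_ku(\xi)\le C\sum_{j\ge0}4^{j(1-2r)}|D_j|^{-1}\int_{D_j}u$. If $T_ku(\xi)>\lambda w(\xi)$, the mean of $u$ over some $D_j$ is therefore at least $c\,4^{jr}\lambda w(\xi)$. By (2.4), $w\le C4^{jr}w(\xi)$ on the fivefold cap $5D_j$. Hence $\int_{5D_j}w\le C\lambda^{-1}\int_{D_j}u$, and Vitali's covering lemma gives (3.15). Consequently,

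$$\int\min\big(w,(u^\sharp)^2/w\big)=\int_0^12\lambda\int_{\{u^\sharp>\lambda w\}}w\ d\lambda\le C\Delta.$$

We have shown that $\int\eta_{Am}^2f\le C\Delta$. Since $\eta_m\le1$ is nonincreasing in $m$, this and Lemma 3.8 prove the proposition.

COROLLARY 3.16. *Let $f$ be a density and $\alpha>0$. If $\alpha\ge1$, assume (E). Then*

$$\Omega_m=O(m^{-2\alpha})\iff H_m=O(m^{-2\alpha})\iff K_m=O(m^{-2\alpha}).$$

**4. The Bayes estimators.** Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f$. The prior $Q$ first draws a degree $\mu$ from probabilities $\pi(m)>0$, $m\ge0$. We assume that

$$\log\frac1{\pi(m)}\asymp\psi(m):=m^a\log^bm\quad(m\ge2),\qquad a>\tfrac12,\quad b\ge0.\tag{4.1}$$

The geometric law has $a=1$, $b=0$, and the Poisson law has $a=b=1$.

Given $\mu=m$, the prior draws $g=\sum_iw_iM_{i,m}$, where $(w_i)$ has a Dirichlet distribution whose parameters are at least $c/(m+1)$ and have sum at most $C$. This includes Petrone's prior, in which the $w_i$ are the masses given to $m+1$ equal subintervals by a Dirichlet process, provided its base measure has a density bounded away from zero.

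Denote the posterior by $Q_n$. The Bayes estimator is the density $f_n=\int g\,dQ_n$. Constants may now depend on the prior as well.

LEMMA 4.2. *Put $\Gamma_m=C\sqrt{m+1}\,\log^{3/2}(n(m+1))$ with $C$ large. Consider the balls of radius $n^{-2}$ in the uniform norm with centres in $\mathcal B_m$. Then $\mathcal B_m$ is covered by at most $e^{\Gamma_m}$ of them, and each has $Q(\,\cdot\mid\mu=m)$-probability at least $e^{-\Gamma_m}$.*

Proof. The case $m=0$ is trivial. By (2.10) there is an integer $k\le C\sqrt{m\log(n(m+1))}$ such that $\|g-V_kg\|_\infty\le n^{-2}/4$ for all $g\in\mathcal B_m$. Apply Carathéodory's theorem in $\Pi_{2k}$. For each $g\in\mathcal B_m$ it gives $g^*\in\mathcal B_m$ with at most $2k+2$ nonzero weights $w_i^*$ and with $V_kg^*=V_kg$. Then $\|g-g^*\|_\infty\le n^{-2}/2$.

A change of the weights by $1/(2n^2(m+1))$ in $\ell^1$ changes the density by at most $n^{-2}/2$. Counting supports and discretizing the weights, we get a cover by at most $(n(m+1))^{Ck}$ balls.

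For the second assertion, write the Dirichlet vector as a normalized vector of independent gamma variables $Y_i$. Let $\delta=(n(m+1))^{-4}$. It suffices to have $w_i^*\le Y_i\le w_i^*+\delta$ on the support of $w^*$, and the sum of the other $Y_i$ at most $\delta$. These are at most $2k+3$ independent events. A gamma density with parameter between $c/(m+1)$ and $C$ is at least $c\,\delta^C$ on $[\delta/2,2]$. So each event has probability at least $(n(m+1))^{-C}$, which proves the lemma.

LEMMA 4.3. *For every density $f$ and every $m\ge2$,*

$$E\log\int e^{nh^2(f,g)}\pi(\mu)^{-1/2}\,dQ_n(\mu,g)\le C\big(nK_m+\psi(m)+\log^Cn\big).$$

Proof. We may assume $K_m<\infty$. Put

$$\mathcal L(g)=\prod_j\frac{g(X_j)}{f(X_j)},\qquad Z=\int\mathcal L\,dQ,\qquad Y=\sum_\nu\pi(\nu)^{1/2}\sup_{g\in\mathcal B_\nu}\mathcal L(g)e^{nh^2(f,g)}.$$

The integral in the lemma is at most $Y/Z$. Since $a>1/2$,

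$$\Gamma_\nu\le\tfrac18\log(1/\pi(\nu))+C\log^Cn\quad\text{for all }\nu.\tag{4.4}$$

On a ball of Lemma 4.2 with centre $g'$ we have $\mathcal L(g)\le\mathcal L(g'+n^{-2})$ and $h^2(f,g)\le h^2(f,g')+2/n$. Also

$$E\sqrt{\mathcal L(g'+n^{-2})}\le\big(1-\tfrac12h^2(f,g')+1/n\big)^n.$$

Hence $E\sqrt Y\le\sum_\nu\pi(\nu)^{1/4}e^{\Gamma_\nu+2}$. By Jensen's inequality and (4.4), $E\log Y\le C\log^Cn$.

Let $g_m\in\mathcal B_m$ attain $K_m$. On the ball with centre $(1-1/n)g_m+1/n$ we have $g\ge(1-1/n)g_m$. Therefore

$$-E\log Z\le\log(1/\pi(m))+\Gamma_m+nK_m+2.$$

Adding the two estimates and using (4.4) once more, we obtain the lemma.

MAIN THEOREM. *Let $f$ be a density on $I$ and let $\alpha>0$. If $\alpha\ge1$, assume (E). Let the prior be as above, with $\pi$ satisfying (4.1), and put*

$$\delta_n=\Big(\frac{\log^bn}n\Big)^{2\alpha/(2\alpha+a)}.$$

*Then any one of the following five statements implies the other four:*

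(i) $\Omega_m=O(m^{-2\alpha})$;

(ii) $H_m=O(m^{-2\alpha})$;

(iii) $K_m=O(m^{-2\alpha})$;

(iv) $E\,Q_n\{h^2(f,g)>t_n\delta_n\}\to0$ *whenever* $t_n\to\infty$;

(v) $E\,h^2(f,f_n)=O(\delta_n)$.

*Statement (i) implies the others also without (E).*

Proof. Put $s=2\alpha$ and $\theta=s/(s+a)<1$. By Corollary 3.16, (i)–(iii) are equivalent. The implications (i) $\Rightarrow$ (iii) $\Rightarrow$ (ii) do not use (E).

Assume (iii). Apply Lemma 4.3 with $m\asymp(n/\log^bn)^{1/(s+a)}$. Jensen's inequality gives $E\int h^2(f,g)\,dQ_n=O(\delta_n)$. Now (iv) follows by Markov's inequality, and (v) by the convexity of $h^2(f,\cdot)$.

Assume (iv) or (v). We first show that, for $n\ge n_0$ and any $\nu$,

$$\Pr\{Q_n(\mu>\nu)\le1/n\}\ge\tfrac12\quad\Longrightarrow\quad H_\nu\le C\delta_n.\tag{4.5}$$

Under (iv) there is a constant $t$ such that $EQ_n\{h^2>t\delta_n\}\le1/8$ for large $n$. The premise of (4.5) gives $EQ_n(\mu\le\nu)\ge1/4$. So some $g\in\mathcal B_\nu$ has $h^2(f,g)\le t\delta_n$.

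Under (v), note that on the event in (4.5) the density $f_n$ is within $2/n$ of $\mathcal B_\nu$ in $L^1$, by 1°. On this event $H_\nu\le2h^2(f,f_n)+4/n$. Taking expectations, we get (4.5) again.

Next we obtain some power rate. The constant density has likelihood $1$, and the members of $\mathcal B_\nu$ have likelihood at most $(\nu+1)^n$. Since $a>1/2$, for large $n$

$$Q_n(\mu>n^2)\le\pi(0)^{-1}\sum_{\nu>n^2}\pi(\nu)(\nu+1)^n\le1/n.$$

By (4.5), $H_m=O(m^{-s_0})$ with $s_0=\theta/3\le s$.

It remains to raise the exponent to $s$. Let first $s<2$. Put

$$\Lambda(\sigma)=\max\{1,\ \sup_{m\ge1}m^\sigma H_m\},$$

and suppose that $\Lambda=\Lambda(\sigma)$ is finite for some $\sigma\in[s_0,s]$. By Propositions 3.13 and 3.2, $K_m\le C\Lambda m^{-\sigma}$ for $m\ge C$. For such $m$ take $n=[m^\sigma\psi(m)/\Lambda]$.

If $n\ge n_0$, the bound in Lemma 4.3 is at most $C\psi(m)$, because $\log n\le C\log m$. The logarithm in that lemma is nonnegative. Hence, with probability at least $1/2$,

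$$\int\pi(\mu)^{-1/2}dQ_n\le e^{C\psi(m)}.$$

By (4.1) this implies $Q_n(\mu>Am)\le1/n$ for a sufficiently large fixed integer $A$. Now (4.5) gives

$$H_{Am}\le C\delta_n\le C(\Lambda m^{-a-\sigma})^\theta.$$

If $n<n_0$, the resulting bound on $H_{Am}$ is trivial, since then $\Lambda m^{-a-\sigma}\ge c$. Thus

$$\Lambda(\sigma')\le C\Lambda(\sigma)^\theta,\qquad\text{where}\quad\sigma'=\theta(a+\sigma)=s-\theta(s-\sigma),\tag{4.6}$$

and $C$ does not depend on $\sigma$. Iterate (4.6) from $\sigma=s_0$. The exponents increase to $s$, and the values of $\Lambda$ stay bounded because $\theta<1$. Hence $\Lambda(s)<\infty$, which is (ii).

Finally, let $s\ge2$. Statement (iv) or (v) then holds also with $3/2$ in place of $s$, so $H_m=O(m^{-3/2})$ by what has been proved. Together with (E), this makes Proposition 3.13 available for all $\sigma\in[s_0,s]$. The same iteration gives (ii), and the theorem is proved.

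**5. Evaluating the condition.** For regular positive densities, (i) can be expressed through the Ditzian–Totik modulus

$$\omega_{\nu,\varphi}(f;\delta)=\sup_{0<t\le\delta}\|\Delta_{t\varphi}^\nu f\|_2,\qquad\varphi(x)=\sqrt{x(1-x)}.$$

Here the symmetric difference of order $\nu$ is taken to be zero when one of its nodes leaves $I$.

COROLLARY 5.1. *Let $f$ be positive on $I$ and Hölder continuous of some order, and let $\nu>2\alpha>0$. Then statements (i)–(v) hold if and only if*

$$\omega_{\nu,\varphi}(f;\delta)=O\big(\delta^{2\alpha}\log^\alpha(1/\delta)\big)\quad\text{as }\delta\to0_+.$$

Proof. Assumption (E) holds. Since $R_mf\to f$ uniformly, $\beta_m=0$ for large $m$. By Jackson's theorem, $\varepsilon_k\asymp|f-V_kf|\le Ck^{-\gamma}$ for some $\gamma>0$. Hence only the indices with $k^2\ge cm\log m$ contribute to $\eta_m$.

Let $E_k$ be the distance from $f$ to $\Pi_k$ in $L^2$, so that $E_{2k}\le\|f-V_kf\|_2\le E_k$. For large $m$, with $k$ running over powers of $2$, we obtain

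$$\Omega_m\le C\sum_{k^2\ge cm\log m}E_k^2,\qquad E_{2k}\le C\big(\Omega_m^{1/2}+e^{-k^2/m}\big).$$

Take $m=[k^2/((2\alpha+1)\log k)]$ in the second inequality. Together the two show that (i) is equivalent to $E_k=O(k^{-2\alpha}\log^\alpha k)$. The corollary now follows from the inequalities

$$E_j\le C\omega_{\nu,\varphi}(f;1/j)\quad(j>\nu),\qquad\omega_{\nu,\varphi}(f;\delta)\le C\delta^\nu\sum_{0\le j\le1/\delta}(j+1)^{\nu-1}E_j$$

of [6], Section 7.2.

Thus, with a geometric prior and among these densities, the class on which the rate $n^{-2\alpha/(2\alpha+1)}$ is attained exceeds the Lipschitz class of [3] by exactly the factor $\log^\alpha(1/\delta)$. There is no saturation at $\alpha=1$, and $\alpha$ need not be known.

For densities with zeros no condition on the modulus of $f$ alone can serve. Take $f(x)=12(x-\frac12)^2$. Then $\eta_m=0$ almost everywhere, and by 4°

$$R_mf=\lambda_{2,m}f+1-\lambda_{2,m},\qquad1-\lambda_{2,m}\asymp1/m.$$

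Hence $\Omega_m\asymp m^{-3/2}$. Although $f$ is a polynomial, its risk under the geometric prior is $O(n^{-3/5})$, and the exponent $3/5$ cannot be increased.

Finally, take $f(x)=2x$. The same computation gives $\Omega_m\asymp m^{-2}$, whereas $K_m=0$ for $m\ge1$. So for $\alpha>1$ the necessity of (i) does require some assumption at the endpoints. For $\alpha\ge1$ and densities violating (E), only the direct part of the Main Theorem has been proved.
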